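# SHARP CERTIFICATES FOR WORST-CASE SENSITIVITY UNDER PARTIAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of certifying $\sup_z|\Delta(z)|\le\tau$ for a controlled contrast $\Delta$ when experiments cannot fix the reference $z$. Each experiment in a menu draws $z$ from its own law. For an arbitrary menu and any finite family of small local alternatives, the optimal adaptive spend is given by one concave program, an entropic packing of the alternatives. The formula gives the exact leading constant even at a fixed error level $\alpha$, and hence the exact price of multiplicity. Its remainder depends on the number $A$ of experiments only through $\log\log A$, and this dependence is necessary.

For Lipschitz contrasts on $[0,1]^d$ with any $k$ coordinates controllable, the margin integral $\int(\tau-|\Delta|)^{-(d+2)}$ of full control is replaced by its supremum over $k$-wise uniform laws. On a flat base of margin $\gamma$, the logarithmic factor is exactly $\big(\sqrt{\log(1/\alpha)}+\sqrt{(d-k)\log(1/\gamma)}\big)^2$. One procedure, which knows neither the contrast nor the law of the free coordinates, is optimal up to iterated logarithms. The exact constants are for Gaussian noise, and the free coordinates must be observed and unconfounded.

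## 1 INTRODUCTION

An experiment that fixes only some nuisance coordinates cannot choose where it measures. It may reach the references closest to the tolerance only rarely, and it cannot recheck one suspicious reference without paying for many others. We ask what it then costs to certify

$$M(\Delta)=\sup_{z\in\mathcal Z}|\Delta(z)|\le\tau .$$

Anonymous (2026) treats this problem with joint interventions on every coordinate, and withholds a report under partial control. That paper bounds the cost below by a packing of caps and above by a margin integral times a union-bound logarithm. It leaves open whether certification needs joint interventions, and whether the logarithm is a real cost.

The two questions are linked. Joint interventions are not needed, and the available experiments determine how much of the union bound must be paid. We compute that amount for an arbitrary menu.

### 1.1 THEOREM-LEVEL RELATION TO PRIOR GUARANTEES

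**Theorems 1–2: a law at every confidence level.** For a fixed problem and $\alpha\to0$, the optimal spend is the value of a sampling game times $\log(1/\alpha)$ (Chernoff, 1959; Garivier & Kaufmann, 2016). Reddy et al. (2023) extend this to experiments that select an arm at random. Multiplicity disappears in that limit. Simchowitz et al. (2017) show that the limit can misdescribe moderate confidence.

At fixed $\alpha$, particular menus are understood. Passive sampling pays the full union bound (Ingster & Suslina, 2003), with exact sup-norm constants due to Lepski & Tsybakov (2000). Unrestricted adaptive sampling avoids it (Castro, 2014). For best-arm identification with disjoint, jointly observed groups of sizes $n_i$, Chen et al. (2024) obtain the order $\sum_i\log(1+n_i)$. We know of no earlier formula for overlapping experiments with unequal rates, even up to constants.

**Theorems 3–5: Lipschitz contrasts without point queries.** The margin integrals of Bachoc et al. (2021), de Montbrun & Gerchinovitz (2024) and Anonymous (2026) assume point queries. So does Zhao (2026), who gives the exact $\alpha\to0$ cost of certified optimization, the flat constant $(d+1)(d+2)/2^d$, and an algorithm with an additive iterated logarithm. These results concern $k=d$. For $k<d$ the power of $\gamma$ can change, and multiplicity enters the leading term.

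**Borrowed tools.** The caps are the max-type alternatives of Magureanu et al. (2014) and Anonymous (2026). Tilting to an intermediate law is the sphere-packing device of Shannon et al. (1967). The load estimate in Appendix A adapts randomized rounding (Raghavan & Thompson, 1987) and the coloring argument of Janson (2004). Appendix D repairs marginals in the manner of Alon et al. (2003). The sampling rule of Theorem 5 resembles the vertex-cover rule of Pitt (1985).

**Contributions.** The main results are the entropic packing law (Theorems 1–2) and its Lipschitz form (Theorem 3). The key step multiplies a packing by the procedure's own stopped likelihood ratios and shows that the result is still almost a packing. Theorem 4 evaluates the worth of controlling $k$ coordinates. Theorem 5 gives one procedure for all bases.

## 2 TARGET AND ACCESS MODEL

For a cost $C\in[0,1]$, a candidate $X$ and nuisance coordinates $Z$, let

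$$\Delta(z)=\mathbb E[C\mid \mathrm{do}(X=1,Z=z)]-\mathbb E[C\mid \mathrm{do}(X=-1,Z=z)].$$

Fix $\tau\in(0,1)$. The report INSENSITIVE is correct if $M(\Delta)\le\tau$, and SENSITIVE is correct otherwise. A procedure may also abstain. We say that it *accepts* if it stops and reports INSENSITIVE. Throughout, $\alpha\le1/4$, $\ell=\log(1/\alpha)$, and $T$ counts experiments.

**Assumption 1 (menu access).** There is a family $(\nu_a)_{a\in\mathcal A}$ of laws on $\mathcal Z$. At step $t$ the procedure chooses $a_t$ from its history and private randomness. It observes a fresh $Z_t\sim\nu_{a_t}$ and $Y_t=\Delta(Z_t)+\xi_t$. Given the history, $a_t$ and $Z_t$, the noise is centered and $1$-sub-Gaussian. Lower bounds and optimal values refer to standard Gaussian noise.

For example, set $X$ by a fair coin and put $Y=X(2C-1)\in[-1,1]$. Assumption 1 holds if $Z$ is independent of the coin and of the cost noise jointly. No pairing is required, and free coordinates may be descendants of fixed nuisance coordinates.

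**Assumption 2 (control of $k$ coordinates).** Here $\mathcal Z=[0,1]^d$ with the max metric. The experiments are the pairs $(S,y)$ with $|S|=k$ and $y\in[0,1]^S$. Experiment $(S,y)$ sets $Z_S=y$. The other coordinates have a density that lies in $[1/\kappa,\kappa]$ and is $\kappa$-Lipschitz in $y$.

Assumption 2 is used only from Theorem 3 onward.

## 3 ENTROPIC PACKING AND PARTIAL-CONTROL CERTIFICATES

Fix a base $\Delta$ and perturbations $h_1,\dots,h_N$ with $|h_j|\le H\le2$. Suppose that each support $\{h_j\ne0\}$ meets at most $\chi$ supports, including itself. Define the information rates

$$w_{aj}=\tfrac12\int h_j^2\,d\nu_a,\qquad \bar w_j=\sup_a w_{aj},$$

and assume $\bar w_j>0$. A *packing* is a vector $\pi\ge0$ with $\sum_j\pi_jw_{aj}\le1$ for every $a$. Write $q_j=\pi_j\bar w_j\in[0,1]$, and set

$$Q=\max_\pi\sum_j\pi_j,\qquad
\mathcal E_\alpha=\max_\pi\sum_j\pi_j\Big(\sqrt{\log\tfrac1\alpha}+\sqrt{\log\tfrac1{q_j}}\Big)^2. \tag{1}$$

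The second objective is $\sum_j\psi(q_j)/\bar w_j$, where $\psi(q)=q(\sqrt\ell+\sqrt{\log(1/q)})^2$ and $\psi(0)=0$. It is concave, because $q\sqrt{\log(1/q)}$ is the geometric mean of two concave functions. We often use

$$q\log(1/q)\le qt+e^{-t}\qquad(t\in\mathbb R). \tag{2}$$

Taking $t=\log N$, and using $1/\bar w_j\le Q$ and Minkowski's inequality, gives

$$Q\ell\le\mathcal E_\alpha\le Q\big(\sqrt\ell+\sqrt{1+\log N}\big)^2. \tag{3}$$

Let $T^\star$ be the infimum of $\mathbb E_\Delta T$ over procedures that accept with probability at least $1-\alpha$ under $\Delta$ and at most $\alpha$ under each $\Delta+h_j$. The usual KL argument gives $\mathbb E_\Delta\sum_{t\le T}w_{a_tj}\ge\mathrm{kl}(1-\alpha,\alpha)$ for each $j$. Hence

$$T^\star\ge Q\,\mathrm{kl}(1-\alpha,\alpha)\ge Q\ell/3. \tag{4}$$

**Theorem 1 (entropic packing lower bound).** Let $A=|\mathcal A|$ and $\Lambda=\log(3\chi)+\log\log(3A)$. For every $\eta\in(0,1)$,

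$$T^\star\ge(1-2\alpha-\eta)\,\mathcal E_\alpha-C_\eta Q\Lambda,$$

where $C_\eta$ depends only on $\eta$. For any menu, finite or not, $A$ may instead be the size of a subset $\mathcal A_0$ with the following property: every $a$ has an $a_0\in\mathcal A_0$ with $w_{aj}\le w_{a_0j}+\eta^2\bar w_j/(64N)$ for all $j$.

The reason is as follows. Under the base, the data near alternative $j$ imitate a partial perturbation with probability about $q_j$. A valid procedure must then gather information $(\sqrt\ell+\sqrt{\log(1/q_j)})^2$ about $j$. These false alarms are spread so evenly that no experiment serves them faster than the packing constraint allows. The proof is in Appendix A.

**Theorem 2 (one screen, then individual follow-up).** For every $\eta\in(0,1)$ there is a test that accepts almost surely under $\Delta$ and satisfies

$$\mathbb E_\Delta T\le\frac{1+\eta}{1-H^2/16}\,\mathcal E_\alpha+C_\eta Q .$$

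It accepts with probability at most $\alpha$ under every contrast $f$ such that $h_j\,(f-\Delta)\ge h_j^2$ pointwise for some $j$.

The proof is in Appendix B. Since $\alpha$ is arbitrary, the theorem can also be applied at a smaller level.

**Corollary 1 (exact law).** Along any sequence of finite-menu problems with $H\to0$ and $\mathcal E_\alpha/(Q\Lambda)\to\infty$,

$$T^\star=(1-2\alpha+o(1))\,\mathcal E_\alpha .$$

The level $\alpha$ may be fixed or may vanish at any rate.

*Proof.* Theorem 1 is the lower bound. For the upper bound, fix $\delta\in(0,1)$. Accept at once with probability $(1-\delta)\alpha$, abstain at once with probability $\alpha$, and otherwise run Theorem 2 at level $\delta\alpha$. Both error requirements hold. Minkowski's inequality gives $\sqrt{\mathcal E_{\delta\alpha}}\le\sqrt{\mathcal E_\alpha}+\sqrt{Q\log(1/\delta)}$. Let $\delta,\eta\to0$ after taking the limit. □

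For example, let $h_j=H\mathbf 1_{\{j\}}$, and let each experiment sample uniformly from one of several disjoint strata of sizes $n_i\ge3$. Then $\mathcal E_\alpha=2H^{-2}\sum_in_i(\sqrt\ell+\sqrt{\log n_i})^2$. Multiplicity is paid within strata and not between them.

**Proposition 1 (the remainder is needed).** There are problems with $\chi=1$, $\alpha=1/4$ and $A\to\infty$ in which $T^\star=O(Q)$ while $\mathcal E_\alpha\ge(1-o(1))Q\log\log A$.

*Proof.* Take $n^2$ references, $h_j=H\mathbf 1_{\{j\}}$, and the uniform laws on all $n$-subsets. The packing $\pi_j=2/H^2$ attains $Q=2n^2/H^2$ and has $q_j=1/n$. Thus $\mathcal E_\alpha\ge Q\log n$, whereas $\log A\le2n\log n$.

Run the follow-up test of Appendix B at level $1/8$ for each reference. Each uses $O(H^{-2})$ observations in expectation. While at least $n$ tests are open, sample from $n$ open references, at total cost $O(Q)$. Then restart the remaining tests and sample from a set containing them. Each experiment is useful with probability at least $1/n$, so this also costs $O(Q)$. □

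**Lipschitz bases.** From now on Assumption 2 holds. The base is $(L/2)$-Lipschitz, with margin $m=\tau-|\Delta|$ and $\gamma=\min m>0$. Let $T_k^\star$ be the infimum of $\mathbb E_\Delta T$ over procedures that accept with probability at least $1-\alpha$ under $\Delta$ and at most $\alpha$ under every $L$-Lipschitz $f$ with $M(f)>\tau$.

Constants $c,C$ now depend only on $d,\kappa$, and $C_\eta$ also on $\eta$. Cost statements hold for all $\gamma$ below a threshold depending on $d,\kappa,L,\tau,\eta$. They are uniform in the base and in $\alpha$.

Put $\epsilon=1/\log(1/\gamma)$. Let $\mathcal V$ be a maximal subset of $\{m\le\epsilon\}$ whose distinct points satisfy $L\|v-v'\|\ge\epsilon^2\min\{m(v),m(v')\}$. Define $Q$ and $\mathcal E_\alpha$ by (1) for the caps

$$h_v(z)=\operatorname{sign}\Delta(v)\,\big(m(z)-L\|z-v\|\big)_+,\qquad v\in\mathcal V .$$

**Theorem 3 (sharp instance law under partial control).** For every $0\le k\le d$ and $\eta\in(0,1)$,

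$$\big|T_k^\star-(1-2\alpha)\mathcal E_\alpha\big|\le\eta\,\mathcal E_\alpha+C_\eta\,Q\log\log(1/\gamma).$$

The proof is in Appendix C. Call a probability law on $\mathcal Z$ *$k$-wise uniform* if any $k$ of its coordinates are independent and uniform.

**Theorem 4 (the worth of $k$ coordinates).** Let

$$J_k=\sup\Big\{\int m^{-(d+2)}\,d\rho:\ \rho\text{ is $k$-wise uniform}\Big\}.$$

Then $cL^dJ_k\le Q\le CL^dJ_k$. Consequently, by (3), (4) and Theorem 3,

$$cL^dJ_k\log(1/\alpha)\le T_k^\star\le CL^dJ_k\log\big(1/(\alpha\gamma)\big).$$

Here $J_d$ is the margin integral of full control, $J_0=\gamma^{-(d+2)}$, and $J_1$ is a multi-marginal transport value. The proof is in Appendix D.

**Corollary 2 (two explicit cases).**

(a) Let $\Delta\equiv\tau-\gamma$ and $1\le k<d$, with uniform free coordinates. As $\gamma\to0$, uniformly in $\alpha\le1/4$,

$$T_k^\star\sim(1-2\alpha)\,\frac{(d+1)(d+2)}{2^d}\,\frac{L^d}{\gamma^{d+2}}\Big(\sqrt{\log\tfrac1\alpha}+\sqrt{(d-k)\log\tfrac1\gamma}\Big)^2 .$$

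(b) Let $m\asymp\gamma+\operatorname{dist}(\cdot,P)^2$, where $P$ is a fixed $p$-dimensional affine subspace meeting the interior of $\mathcal Z$. Suppose every projection onto $k$ coordinates has rank $\min\{k,p\}$ on $P$. Then

$$J_k\asymp\gamma^{-(d+2)+(k-p)_+/2}.$$

In (b), control of up to $p$ coordinates does not improve the exponent, and each further coordinate saves a factor $\sqrt\gamma$. The proof is in Appendix F.

**One procedure for all bases.** For a dyadic cube $I$ of side $2^{-j}$, put $\lambda=L2^{-j}$ and $\ell_j=\log((j+1)(j+2)/\alpha)$. Mark $I$ as *cleared* once

$$2\lambda\sum_{t:\,Z_t\in I}(\tau-sY_t-2\lambda)\ge\ell_j\quad\text{for both }s=\pm1 .$$

At odd steps, take a target $z$ that lies in no cleared cube. At even steps, take a uniform target. Draw a uniform $k$-set $S$ and run experiment $(S,z_S)$. Accept when the cleared cubes cover $\mathcal Z$. Report SENSITIVE if some $I$ and $s$ satisfy

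$$2\lambda\sum_{t:\,Z_t\in I}(sY_t-\tau-\lambda)\ge\ell_j+(jd+1)\log2 .$$

**Theorem 5 (unknown base and unknown reference laws).** On every $L$-Lipschitz contrast, this procedure makes a wrong report with probability at most $\alpha$. It stops almost surely if $M\ne\tau$. On the bases above,

$$\mathbb E_\Delta T\le C\min\Big\{L^dJ_k\log\frac1{\alpha\gamma},\ \ \mathcal E_\alpha\log\log\frac1\gamma\Big\}.$$

By (4) and Theorems 3–4, the spend is at most $CT_k^\star$ when $\alpha\le\gamma$, and at most $CT_k^\star(\log\log(1/\gamma))^2$ for every $\alpha$. The proof is in Appendix E.

## 4 SCOPE AND CONCLUSION

Worst-case insensitivity can be certified without joint interventions. The packing value $Q$ measures the cost of reaching the near-threshold references. The entropy term in (1) measures the cost of being unable to revisit them one at a time.

The exact constant is attained by a test tuned to the base and the menu, although that test is valid on the whole Lipschitz class. We do not prove that one procedure attains the constant on all bases. When $\mathcal E_\alpha=O(Q\Lambda)$, our bounds locate the optimum only within a factor $O(\Lambda)$. Hidden confounding, free descendants of $X$, and an unknown $L$ are not covered.

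All upper bounds apply to bounded costs. The lower bounds transfer to $\pm1$ outcomes up to factors depending on $\tau$. Indeed, such an outcome with mean $u$ is the sign of a unit-variance Gaussian with mean $\Phi^{-1}((1+u)/2)$, and this map is bi-Lipschitz on $[-\tau,\tau]$.

## APPENDIX

## A PROOF OF THEOREM 1

Fix a procedure that meets the error requirements and has $\mathbb E_\Delta T<\infty$. Unmarked probabilities and expectations are under $\Delta$. Write $\mathcal E=\mathcal E_\alpha$, let $\pi$ attain it, and put $s_j=\log(1/q_j)$. Set

$$\delta=\eta^2/64,\quad K=\sqrt{8/\delta},\quad B=26\chi\delta^{-2}\log(3A/\delta),\quad K'=2K+\sqrt{\log B},$$

$$x_j=(\sqrt{s_j}-K')_+,\qquad y=(\sqrt\ell-K')_+,\qquad b_j=(x_j+y)^2 .$$

Discard the indices with $\pi_j=0$ or $b_j<2$, and let $\bar V=\sum_j\pi_jb_j$. Since $(u-t)_+^2\ge(1-\delta)u^2-t^2/\delta$ for $u,t\ge0$,

$$(1-\delta)\mathcal E-Q\,(4K'^2/\delta+2)\le\bar V\le\mathcal E. \tag{5}$$

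**One alternative.** Let $c_j(t)=\sum_{i\le t}w_{a_ij}$. Let $\sigma_j$ be the minimum of $T$ and the first time that $c_j\ge b_j$. As $w_{aj}\le2$, we have $c_j\le b_j+2\le2b_j$ up to time $\sigma_j$.

Put $\theta=x_j/(x_j+y)$, and let $\tilde P_j$ be the law under $\Delta+\theta h_j$. With $\xi_i$ the noise under this law, define

$$G_t=\sum_{i\le t}h_j(Z_i)\xi_i,\qquad R_t=\tfrac12\sum_{i\le t}h_j(Z_i)^2 .$$

The log-likelihood ratio of $\tilde P_j$ against $\Delta$ is $\theta G_t+\theta^2R_t$. Against $\Delta+h_j$ it is $-(1-\theta)G_t+(1-\theta)^2R_t$.

Stopped at $\sigma_j$, both $G$ and $R-c_j$ are $\tilde P_j$-martingales with second moment at most $4b_j$. By Kolmogorov's inequality, both stay within $K\sqrt{b_j}$ on an event $F_j$ with $\tilde P_j(F_j)\ge1-\delta$. On $F_j$ we have $R\le b_j+2K\sqrt{b_j}$ up to time $\sigma_j$. The two log-likelihood ratios are therefore at most

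$$(x_j+2K)^2\quad\text{and}\quad(y+2K)^2. \tag{6}$$

The first bound and $\Pr(T>n)\to0$ show that $\sigma_j<\infty$ $\tilde P_j$-almost surely on $F_j$.

Let $D_j$ be the likelihood ratio of $\tilde P_j$ against $\Delta$ at time $\sigma_j$. If $x_j=0$, put $X_j=D_j=1$. Otherwise put $X_j=\min\{D_j,1/(Bq_j)\}$. In the latter case the first bound in (6) is $(\sqrt{s_j}-\sqrt{\log B})^2\le s_j-\log B$, so $X_j=D_j$ on $F_j$. In both cases

$$1-\delta\le\mathbb EX_j\le1,\qquad q_jX_j\le1. \tag{7}$$

Let $E$ be the event of acceptance. We claim that

$$\mathbb E\big[X_j;\,E,\ c_j(T)<b_j\big]\le\tilde P_j\big(E,\ c_j(T)<b_j\big)\le\alpha+2\delta. \tag{8}$$

The first inequality holds because $\sigma_j=T$ on this event. If $y=0$, then $\theta=1$ and the second follows from validity. If $y>0$, then (6) bounds the likelihood ratio against $\Delta+h_j$ by $1/(\alpha B)$ on $F_j$. Validity then bounds the probability by $1/B+\delta$.

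**The reweighted packing is almost feasible.** Consider any indices with pairwise disjoint supports. Given $Z_t$, at most one of their likelihood ratios changes at step $t$, and its multiplier has conditional mean one. Their stopped product is thus a nonnegative martingale, so

$$\mathbb E\prod_jD_j\le1. \tag{9}$$

Fix $a$ and define its load $\mathcal L_a=\sum_j\pi_jw_{aj}X_j$. If $x_j>0$, then $B\pi_jw_{aj}X_j\in[0,1]$. Convexity gives, for $t\ge0$,

$$\exp(tB\pi_jw_{aj}X_j)\le1+(e^t-1)B\pi_jw_{aj}D_j .$$

If $x_j=0$, the left side is a constant, at most $\exp((e^t-1)B\pi_jw_{aj})$.

Greedy coloring splits the indices into $\chi$ classes, each with disjoint supports. Within a class, multiply these bounds, expand, and apply (9). Hölder's inequality across the classes and $\sum_j\pi_jw_{aj}\le1$ then give

$$\mathbb E\exp(tB\mathcal L_a/\chi)\le\exp\big((e^t-1)B/\chi\big).$$

Taking $t=\log(1+\delta)$ yields $\Pr(\mathcal L_a>1+\delta)\le e^{-\delta^2B/(3\chi)}\le\delta/A$. Take a union bound over $\mathcal A_0$. By (7), any other experiment has load at most $\delta$ above that of its $a_0$. Hence there is an event $\Omega$ with $\Pr(\Omega)\ge1-\delta$ on which $\sup_a\mathcal L_a\le1+2\delta$. On $\Omega$, whichever experiments were chosen,

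$$\sum_j\pi_jX_j\,c_j(T)=\sum_{t\le T}\mathcal L_{a_t}\le(1+2\delta)T. \tag{10}$$

**The total demand concentrates.** Put $u_j=\bar w_j\mathcal E$. The one-point packing shows that $u_j\ge\ell\ge1$. Also $\sum_je^{-u_j}\le1$. Otherwise the weights $q'_j\propto e^{-u_j}$ of sum one would define a packing with $\log(1/q'_j)>u_j$, whose value exceeds $\mathcal E$.

If $s_j\le2u_j$, then $b_j\le6u_j$, so $q_j(b_j/\bar w_j)^2\le6\mathcal E\pi_jb_j$. If $s_j>2u_j$, then $b_j\le3s_j$, so

$$q_j(b_j/\bar w_j)^2\le9s_j^2e^{-s_j}\mathcal E^2\le20e^{-u_j}\mathcal E^2 .$$

Summing gives $\sum_jq_j(b_j/\bar w_j)^2\le26\mathcal E^2$.

Let $V=\sum_j\pi_jb_jX_j$. Only indices with $x_j>0$ contribute to its variance, and for these $\mathbb EX_j^2\le1/(Bq_j)$. By (7) and (9), $\operatorname{Cov}(X_i,X_j)\le2\delta$ when the supports are disjoint. Each index overlaps at most $\chi$ indices, so

$$\operatorname{Var}V\le2\delta\bar V^2+\frac\chi B\sum_jq_j(b_j/\bar w_j)^2\le3\delta\mathcal E^2 .$$

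An indicator has standard deviation at most $1/2$. Therefore

$$\mathbb E[V;E\cap\Omega]\ge(1-\alpha-\delta)(1-\delta)\bar V-\sqrt\delta\,\mathcal E. \tag{11}$$

**Conclusion.** Integrate (10) over $E\cap\Omega$, and use $c_j(T)\ge b_j-b_j\mathbf 1\{c_j(T)<b_j\}$. By (8) and (11),

$$(1+2\delta)\,\mathbb ET\ge(1-2\alpha-4\delta)\bar V-\sqrt\delta\,\mathcal E .$$

With (5), this gives $\mathbb ET\ge(1-2\alpha-8\sqrt\delta)\mathcal E-Q(4K'^2/\delta+2)$. Finally, $8\sqrt\delta=\eta$ and $K'^2\le C_\eta\Lambda$. □

## B PROOF OF THEOREM 2

**The statistic.** A *design* is a finite measure $\mu$ on $\mathcal A$, with mass $|\mu|$ and exposures $\int w_{aj}\,d\mu(a)$. We execute it by drawing $\lceil|\mu|\rceil$ independent experiments from $\mu/|\mu|$. Let

$$U_j=\sum_t\Big[h_j(Z_t)\big(Y_t-\Delta(Z_t)\big)-\tfrac12h_j(Z_t)^2\Big].$$

Let $f$ satisfy $h_j(f-\Delta)\ge h_j^2$, and let $\theta\in[0,1]$. Given $Z_t$, one step contributes a factor at most $\exp(-\theta(1-\theta)h_j(Z_t)^2/2)$ to each of $\mathbb E_\Delta e^{\theta U_j}$ and $\mathbb E_fe^{-\theta U_j}$. Since $1-e^{-u}\ge u(1-u/2)$,

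$$\mathbb E_\Delta e^{\theta U_j},\ \ \mathbb E_fe^{-\theta U_j}\ \le\ e^{-\theta(1-\theta)c'}, \tag{12}$$

where $c'$ is $1-H^2/16$ times the exposure of $j$. Write $\sqrt{c'}=x+y$ with $x,y\ge0$. Markov's inequality, with $\theta=x/(x+y)$ and $\theta=y/(x+y)$ respectively, gives

$$P_\Delta(U_j>x^2-y^2)\le e^{-x^2},\qquad P_f(U_j\le x^2-y^2)\le e^{-y^2}. \tag{13}$$

We take $y=\sqrt\ell+1$, so that $e^{-y^2}\le\alpha/2$.

**Follow-up.** To follow up $j$, repeat an experiment of rate at least $\bar w_j/2$ until a fresh copy of $U_j$ is at most $-y^2$. Under $f$, the process $e^{-U_j}$ is a supermartingale, so this happens with probability at most $\alpha/2$. Under $\Delta$, (12) with $\theta=1/2$ bounds the probability of exceeding $n$ steps by $\exp(y^2/2-3n\bar w_j/32)$. Since $\bar w_j\le2$, the expected length is at most $C\ell/\bar w_j$ for an absolute $C$.

**The design.** Fix a small $\delta>0$. By compactness, some finite submenu has all of these properties:

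- it contains an experiment of rate at least $\bar w_j/(1+\delta)$ for each $j$;
- its packing value is at most $2Q$;
- its entropic value, with the original $\bar w_j$ and the constraints $q_j\le1$ retained, is at most $(1+\delta)\mathcal E_\alpha$.

Linear programming duality gives a design $\mu_0$ of mass at most $2Q$ with all exposures at least one. Let $\psi^*(c)=\max_{0\le q\le1}(\psi(q)-cq)$. Lagrange duality gives a design $\mu$ whose exposures $c_j$ satisfy

$$|\mu|+\sum_j\psi^*(c_j)/\bar w_j\le(1+\delta)\mathcal E_\alpha .$$

Since $\psi^*(c)\ge(\ell-c)_+$, we can add dedicated experiments until every $c_j\ge\ell$, while keeping $|\mu|\le(1+\delta)^2\mathcal E_\alpha$. This does not increase any $\psi^*(c_j)$. Put $p_j=\exp(-(\sqrt{c_j}-\sqrt\ell+1)^2)$. Testing $q=p_j$ shows that $\psi^*(c_j)\ge p_j$. Thus

$$\sum_jp_j/\bar w_j\le2\mathcal E_\alpha. \tag{14}$$

**The test.** For a constant $K\ge2$, execute the design

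$$\frac{(1+\delta)^3\mu+(1+1/\delta)K^2\mu_0}{1-H^2/16}.$$

For index $j$ this gives $\sqrt{c'}\ge(1+\delta)\sqrt{c_j}+K$. Put $x=\sqrt{c'}-y$, and flag $j$ if $U_j>x^2-y^2$. Follow up the flagged indices in turn, and accept if all follow-ups end. Under $f$, acceptance requires that $j$ is not flagged or that its follow-up ends. Each event has probability at most $\alpha/2$.

We have $x\ge(\sqrt{c_j}-\sqrt\ell+1)+\delta\sqrt\ell+(K-2)$. By (13), the flag probability under $\Delta$ is at most $p_je^{-\delta^2\ell-(K-2)^2}$. By (14), all follow-ups together cost at most

$$2C\mathcal E_\alpha\,\ell e^{-\delta^2\ell}e^{-(K-2)^2}$$

in expectation. This is at most $\delta\mathcal E_\alpha$ once $K$ is large in terms of $\delta$. Rounding costs one experiment, and $1\le2Q$. Taking $\delta$ to be a small multiple of $\eta$ completes the proof. □

## C PROOF OF THEOREM 3

**Cap geometry.** Put $r_v=m(v)/L$ and $s=\operatorname{sign}\Delta(v)$. If $\tau-s\Delta(z)>L\|z-v\|$, the slope bound gives

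$$\tfrac23m(v)<\tau-s\Delta(z)<2m(v)\le\tau,$$

so $\tau-s\Delta(z)=m(z)$. Consequently

$$\Delta+h_v=s\max\{s\Delta,\ \tau-L\|\cdot-v\|\}.$$

This function is $L$-Lipschitz and has $M=\tau$. Also $|h_v|\le m(v)\le\epsilon$, and its support lies within $2r_v$ of $v$. Caps whose supports meet have radii within a factor $3$. The separation of $\mathcal V$ therefore gives $\chi\le C\epsilon^{-2d}$ and $N\le\gamma^{-C}$.

Define lowered caps $h_v^-=s(|h_v|-\epsilon^2m(v))_+$, with rates $w^-_{av}$. They have magnitude at least $m(v)/2$ within $r_v/4$ of $v$. The density bounds give $\bar w_v\asymp m(v)^2r_v^{d-k}$. For $a=(S,y)$ they also give

$$w^-_{av}\ge c\bar w_v\ \text{ if }\|v_S-y\|\le r_v/4,\qquad w_{av}=0\ \text{ if }\|v_S-y\|>2r_v,$$

$$0\le w_{av}-w^-_{av}\le C\epsilon^2\bar w_v. \tag{15}$$

A cap near a minimizer of $m$ shows that $Q\ge c\gamma^{-2}$.

**Lower bound.** A valid procedure accepts with probability at most $\alpha$ under $\Delta+h_v+st$ for small $t>0$. The probability of accepting within $n$ steps is continuous in $t$, so the same bound holds at $t=0$.

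Each $w_{(S,y),v}$ is $C(1+L)$-Lipschitz in $y$, and $\bar w_v\ge\gamma^{C}$. A grid of $\gamma^{-C}$ settings therefore serves as $\mathcal A_0$. Theorem 1 applies with $\Lambda\le C\log\log(1/\gamma)$.

**Lowering the caps costs little.** Let $\pi$ be a packing of the lowered caps. For all $S,y,r$,

$$\sum\big\{\pi_v\bar w_v:\ r\le r_v\le4r,\ \|v_S-y\|\le8r\big\}\le C. \tag{16}$$

To see this, cover the ball about $y$ by $C$ balls of radius $r/4$, and add the packing constraints at their centers.

There are at most $C/\epsilon$ scales $r$. By (15) and (16), $\sum_v\pi_vw_{av}\le1+C\epsilon$ for every $a$. Thus $\pi/(1+C\epsilon)$ is a packing of the original caps. For $C$ large enough, its values $q_v$ are no larger than those of $\pi$ for the lowered caps. Lowering therefore increases $Q$ and $\mathcal E_\alpha$ by a factor at most $1+C\epsilon$.

**Upper bound.** Let $f$ be $L$-Lipschitz, with $sf(z^*)>\tau$ for some $z^*$ and sign $s$.

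Suppose first that $\tau-s\Delta(z^*)\le\epsilon$. Maximality of $\mathcal V$ gives $v$ with $L\|z^*-v\|\le\epsilon^2m(v)$, and $\Delta(v)$ has sign $s$. From $sf\ge\tau-L\|\cdot-z^*\|$ we obtain $h_v^-(f-\Delta)\ge(h_v^-)^2$. Theorem 2 for the lowered caps, with $H=\epsilon$, covers this case.

Otherwise $s(f-\Delta)(z^*)>\epsilon$. Partition $\mathcal Z$ into $\lceil3L/\epsilon\rceil^d$ equal cubes. Then $s(f-\Delta)\ge\epsilon/2$ on one of them. Theorem 2 for the perturbations $\pm(\epsilon/2)\mathbf 1_{\rm cube}$ covers this case. Its cost is at most $\ell$ times a power of $\log(1/\gamma)$, which is $o(Q\ell)$.

Run both tests and accept if both accept. The randomization in Corollary 1 supplies the factor $1-2\alpha$. □

## D PROOF OF THEOREM 4

**Cubes and tubes.** Dyadic cubes of each level are taken half-open, except at the outer boundary, so that they partition $\mathcal Z$. Let $\mathcal W$ consist of the maximal dyadic cubes $I$ whose side $r_I$ satisfies $\inf_Im\ge3Lr_I$. They partition $\mathcal Z$, there are at most $\gamma^{-C}$ of them, and maximality gives $m\le8Lr_I$ on $I$. Put

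$$u_I=L^{-2}r_I^{-(d-k+2)} .$$

Then $u_I\asymp1/\bar w_v$ for $v\in\mathcal V\cap I$.

An *$S$-tube* is the set of all cubes in $\mathcal W$ with a given side and a given projection $I_S$. Each cube lies in $\binom dk$ tubes. A *tube packing* is a vector $q\ge0$ with sum at most one on every tube. Over tube packings, define

$$Q'=\max_q\sum_Iu_Iq_I,\qquad \mathcal H=\max_q\sum_Iu_Iq_I\log(1/q_I).$$

**Lemma 1 (separating scales).** For a tube packing $q$ and an integer $b\ge1$, one can delete cubes carrying at most a fraction $C4^{-b}$ of $\sum_Iu_Iq_I$ so that the remaining cubes satisfy

$$\sum\{q_I:\ \operatorname{dist}(y,I_S)\le16r_I\}\le Cb\qquad\text{for all }S,y .$$

*Proof.* Consider an $S$-tube of side $r$. Delete it if total $q$-mass above one is carried by the cubes $I'$ with $r_{I'}\le2^{-b}r$ whose projections lie within $32r$ of its projection.

The tube's own mass is at most one. Its contribution to $\sum_Iu_Iq_I$ is therefore at most $\sum_{I'}(r_{I'}/r)^2u_{I'}q_{I'}$, summed over those cubes. Each $I'$ is charged by at most $C$ tubes of each side. Summing over sides proves the first claim.

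Given $S$ and $y$, take a largest remaining cube in the displayed sum. Its level and the next $b-1$ levels contribute at most $C$ each. All finer levels together contribute at most one, because its tube was not deleted. □

**Lemma 2 (repairing marginals).** Let $\rho$ be a measure on $\mathcal Z$ whose $k$-coordinate marginals have density at most one. Then some $k$-wise uniform law dominates $3^{-d}\rho$.

*Proof.* Let $\rho_R\le1$ be the marginal density on $R$, for $|R|\le k$. Put

$$g=\sum_{|S|\le k}\ \sum_{R\subseteq S}(-1)^{|S\setminus R|}\rho_R .$$

Then $|g|\le3^d$. Each inner sum integrates to zero in any coordinate of $S$. By inclusion–exclusion, $g\,dz$ and $\rho$ thus have the same $k$-coordinate marginals. Take $3^{-d}\rho+(1-3^{-d}g)\,dz$. □

**Comparison of $Q'$ and $J_k$.** For any measure $\rho$,

$$L^d\int m^{-(d+2)}d\rho\asymp\sum_Iu_I\,\rho(I)/r_I^k .$$

If $\rho$ is $k$-wise uniform, then $q_I=\rho(I)/r_I^k$ is a tube packing. Hence $L^dJ_k\le CQ'$.

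Conversely, apply Lemma 1 to an optimal $q$, with a constant $b$ that retains half its value. Spread mass $q_Ir_I^k/(Cb)$ uniformly on each remaining cube. The resulting marginals have density at most one, and Lemma 2 gives $L^dJ_k\ge cQ'$.

**Comparison of $Q'$ and $Q$.** A cap packing $\pi$ also packs the lowered caps. By (16), $q_I=c\sum_{v\in I}\pi_v/u_I$ is a tube packing. Hence $Q\le CQ'$.

For the converse, first omit the cubes whose centers have $m>\epsilon$. Their total $\sum u_I$ is at most a power of $\log(1/\gamma)$, hence $o(Q)$. Every other cube contains a point $v(I)\in\mathcal V$, by maximality of $\mathcal V$ applied to its center. Given a tube packing, apply Lemma 1, and on the remaining cubes set

$$\pi_{v(I)}=c\,u_Iq_I/b. \tag{17}$$

Since $2r_{v(I)}\le16r_I$, this is a cap packing, and $\pi_{v(I)}\bar w_{v(I)}\le q_I$. A constant $b$ gives $Q\ge cQ'$. □

**An entropy bound for Appendix E.** We also have

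$$\mathcal H\le C\min\{Q\log(1/\gamma),\ \mathcal E_\alpha\log\log(1/\gamma)\}. \tag{18}$$

The first bound is (2) with $t=\log|\mathcal W|$, together with $u_I\le Q'$. For the second, apply Lemma 1 to a maximizer of $\mathcal H$ with $b=\lceil\log\log(1/\gamma)\rceil$. By the same use of (2), the deleted cubes contribute at most $CQ$. By (17), the other cubes contribute at most $Cb\,\mathcal E_\alpha+o(Q)$.

## E PROOF OF THEOREM 5

**Validity.** Suppose $s\Delta(z^*)>\tau$. In a cube containing $z^*$, each summand $\tau-sY_t-2\lambda$ has conditional mean at most $-\lambda$. The exponential of $2\lambda$ times the sum is then a supermartingale. By Ville's inequality, the cube is cleared with probability at most $e^{-\ell_j}$. One cube per level contains $z^*$, and $\sum_{j\ge0}e^{-\ell_j}=\alpha$.

If $M\le\tau$, the same argument applies to the SENSITIVE statistic, with a union bound over the $2^{jd+1}$ cubes and signs of each level.

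**Halting.** If $M>\tau$, some cube has $s\Delta\ge\tau+2\lambda$. If $M<\tau$, every cube of some level has $m\ge3\lambda$. Even steps visit every cube infinitely often. In either case the relevant sums tend to infinity almost surely.

**Demand of one cube.** Let $\ell'=\ell+C\log\log(1/\gamma)$ bound $\ell_j$ over the levels of $\mathcal W$. Fix $I\in\mathcal W$, so that $\lambda\le1/3$. Let $\Pi_I(t)$ be the sum, up to time $t$, of the probabilities that $Z_i\in I$ given the past. Let $W^s_t$ be the sum in the clearing rule. Its summands have conditional mean at least $\lambda$, and $1-e^{-\lambda^2/2}\ge\lambda^2/3$. Hence $\exp(\lambda^2\Pi_I/3-\lambda W^s)$ is a supermartingale. The variable

$$\zeta_I=\max_s\ \sup_t\big(\lambda^2\Pi_I(t)/3-\lambda W^s_t\big)$$

therefore satisfies $\Pr(\zeta_I>x)\le2e^{-x}$ for all real $x$. While $I$ is not cleared, $\Pi_I\le3(\ell'+\zeta_I)/\lambda^2$.

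**Spend of one tube.** Let $\mathcal F$ be a set of cubes in a tube $\Gamma$, and write $u_\Gamma$ for their common value of $u_I$. Each odd step with target in a cube of $\mathcal F$ adds at least $cr_I^{d-k}$ to $\Pi_I$ for every $I\in\mathcal F$. The cube containing the current target is not cleared. The number of such steps is therefore at most

$$Cu_\Gamma\max_{I\in\mathcal F}(\ell'+\zeta_I). \tag{19}$$

**Total spend.** Apply Lagrange duality to the maximum of $\sum_Iu_Iq_I(\ell'+\log(1/q_I))$ over tube packings. It gives numbers $c_\Gamma\ge0$ such that, with $c(I)=\sum_{\Gamma\ni I}c_\Gamma$,

$$\sum_\Gamma u_\Gamma c_\Gamma+\sum_Iu_Ie^{\ell'-1-c(I)}\le Q'\ell'+\mathcal H .$$

Assign each cube to one of its tubes with largest $c_\Gamma$, so that $c(I)\le\binom dk c_\Gamma$. Even steps at most double the count. By (19),

$$T\le C\sum_\Gamma u_\Gamma c_\Gamma+C\sum_Iu_I\big(\ell'+\zeta_I-c(I)\big)_+ .$$

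Each positive part has expectation at most $2e^{\ell'-c(I)}$. Thus $\mathbb E_\Delta T\le C(Q'\ell'+\mathcal H)$. Now use $Q'\asymp Q\asymp L^dJ_k$, (3) and (18). □

## F PROOF OF COROLLARY 2

**Part (a).** Put $r=\gamma/L$ and

$$w_0=\tfrac12\int_{\mathbb R^d}(\gamma-L\|z\|)_+^2\,dz=\frac{2^d\gamma^2r^d}{(d+1)(d+2)} .$$

Then $\bar w_v\asymp w_0r^{-k}$.

Partition $\mathcal Z$ by nearest points of $\mathcal V$, and let $\omega_v$ be the cell volumes. The cells have radius at most $\epsilon^2r$, so $\frac12\sum_v\omega_vh_v(z)^2\le(1+\epsilon^2)^{d+2}w_0$ for every $z$. Hence $\pi_v=\omega_v/((1+\epsilon^2)^{d+2}w_0)$ is a packing, with $q_v\le Cr^{d-k}$. This gives

$$\mathcal E_\alpha\ge(1-o(1))\,w_0^{-1}\Big(\sqrt\ell+\sqrt{(d-k)\log(1/\gamma)}\Big)^2 .$$

For the reverse bound, fix $S$ and take the uniform design of mass $1/w_0$. It gives exposure one to every cap centered at least $r$ from the boundary. For each face, choose an $S$ containing its normal coordinate, and add design density $2^d/w_0$ on the slab of width $2r$ along that face. This covers the other caps at mass $O(r)/w_0$. By weak duality, $Q\le(1+o(1))/w_0$.

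Also $\sum_v1/\bar w_v\le C\epsilon^{-2d}r^{k-d}/w_0$. Apply (2) with $e^t=\epsilon^{-2d}r^{k-d}$. Every packing then satisfies

$$\sum_v\pi_v\log(1/q_v)\le(1+o(1))\,w_0^{-1}(d-k)\log(1/\gamma).$$

Minkowski's inequality gives the matching upper bound on $\mathcal E_\alpha$. Since $k<d$, the remainder in Theorem 3 is $o(\mathcal E_\alpha)$.

**Part (b).** Here constants may depend on $P$ and on the constants in the hypothesis on $m$. Let $P_t$ be the $t$-neighborhood of $P$ in $\mathcal Z$. Its $k$-coordinate projections have volume at most $Ct^{(k-p)_+}$, which bounds $\rho(P_t)$ for every $k$-wise uniform $\rho$. Summing over $t=2^i\sqrt\gamma$ gives the upper bound.

By the rank condition, each fiber $\{z_S=y\}$ meets $P_t$ in volume at most $Ct^{d-\max\{k,p\}}$. Since $P_t$ has volume of order $t^{d-p}$, the uniform measure on $P_t$ of mass $ct^{(k-p)_+}$ has marginal densities at most one. Lemma 2 with $t=\sqrt\gamma$ gives the lower bound. □
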